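# The Limits of Data Augmentation for Out-of-Domain Robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

A model trained on few domains often fails on new ones. Gao et al. (2023) showed that *targeted* augmentations, built from knowledge of which domain-dependent features are robust, can repair this. We determine how much of that knowledge any augmentation needs when the model is flexible enough to fit the augmented data. We allow an augmentation to use unlabeled data freely, to combine $k$ labeled examples per output, and to be tuned or hand-designed with $B$ bits. With $D$ training domains and one robust feature among $p$, we prove a sharp threshold between chance-level and optimal out-of-domain (OOD) risk at

$$B=n\big(1-H(k/n)\big)\pm O(\log\log p),\qquad n=\log_2\frac{p}{\log D},$$

for $k\le n/2$, where $H$ is the binary entropy. In particular, untuned augmentations with a bounded number of inputs need exponentially many domains, while just over $\frac12\log_2p$ inputs bring this down to $O(\log p)$. With several robust features, a bounded-input augmentation must essentially be told all of them. Conversely, every learning algorithm for a class of VC dimension $v$ can be emulated by an untuned augmentation with $O(v^2)$ inputs.

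## 1 Introduction

A species classifier trained on some camera traps has to work at other cameras. Parts of each background indicate the habitat and remain useful at a new site. Other parts merely identify the camera. With few cameras, a flexible model has little reason to prefer the first kind to the second.

Gao et al. (2023) address this with targeted augmentations, which resample the spurious features and keep the robust ones. In their experiments these outperform general-purpose methods such as RandAugment, Mixup and LISA. Designing them requires knowing which features are robust, and the authors leave learning them to future work. Their analysis does not show that this knowledge is necessary: it models a generic augmentation as one that leaves all domain-dependent features untouched. A better general-purpose augmentation might therefore close the gap.

This paper studies all augmentations at once. We describe an augmentation by the number $k$ of labeled examples it reads per output, and by the number $B$ of bits used to tailor it to the task. Those bits may come from an expert or from a search on the labeled training data. Targeted augmentations have $k=1$ and large $B$, while Mixup has $k=2$ and $B=0$.

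An augmentation is applied many times, so one might expect weak evidence about the robust feature to accumulate across applications. We show that it barely does. The number of domains enters the trade-off only through $\log\log D$, and the trade-off between $k$ and $B$ is the rate–distortion curve of a fair coin (Theorems 1 and 4). For bounded $k$ and any realistic number of domains, $B$ must be nearly the full description length of the robust features (Theorem 2). In this sense targeting is necessary. To our knowledge, these are the first domain-complexity lower bounds of this kind, holding against every augmentation on problems that other algorithms solve easily.

The number of inputs is the only obstacle. With enough inputs, an augmentation can emulate any learning algorithm, and "enough" is bounded in terms of the VC dimension alone (Theorem 3). When the unknown is a robust direction in a linear model, about $\sqrt{p/\log D}$ inputs are needed and suffice (Theorem 5).

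## 2 Problem setting

**Domain generalization.** We use the framework of Gao et al., with binary labels. Each domain has an attribute $\mu$. Given $\mu$, the input $x$ and the label $y\in\{\pm1\}$ are independent. We observe $D\ge2$ i.i.d. training domains $\mu^{(1)},\dots,\mu^{(D)}$, with infinite data in each. The test example comes from a fresh domain.

The law of $(\mu,x)$ is known. The labeling rule $P(y\mid\mu)$ is an unknown member of a known family of *candidates*. Lower bounds average over a uniformly random candidate, and upper bounds hold for every candidate.

Let $\eta(x)=\mathbb E[y\mid x]$. The expected excess OOD risk of a model $\hat y$ under squared loss is

$$\mathcal E=\mathbb E\big(\hat y(x)-\eta(x)\big)^2\ \ge\ \mathcal E_0-2\,\mathbb E[y\,\hat y(x)].\tag{1}$$

Here $\mathcal E_0=\mathbb E\,\eta(x)^2$ is the excess risk of always predicting zero. A model whose correlation $\mathbb E[y\hat y]$ vanishes is thus no better than one that ignores its input.

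**Feature decomposition.** In the Gaussian model, $\mu\sim\mathcal N(0,\tau^2I_p)$ and $x\mid\mu\sim\mathcal N(\mu,\sigma^2I_p)$. We consider two kinds of uncertainty about which features are robust.

- *Unknown coordinates.* The label is $y=\prod_{j\in S}\operatorname{sgn}\mu_j$ for an unknown set $S$ of $s$ robust coordinates.
- *Unknown direction.* The rule is $P(y\mid\mu)=\operatorname{sig}(y\beta^\top\mu)$, where $\operatorname{sig}(t)=1/(1+e^{-t})$ and $\beta$ is unknown with $\|\beta\|=r$.

In both cases the remaining features are spurious: they vary across domains and are independent of $y$.

## 3 Data augmentation

**Augmentation types.** A *$k$-input augmentation*, $k\ge1$, receives $k$ independent labeled training examples together with their domain indices. It then outputs one labeled example or rejects. It may be randomized, and it may depend arbitrarily on $\mu^{(1)},\dots,\mu^{(D)}$, and hence on all the unlabeled data.

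A *$(k,B)$-augmentation* is a menu of at most $2^B$ such augmentations, with a rule that selects one before training. The selection may depend on all the training data and on the true candidate.

Mixup, CutMix and LISA have $k=2$, since a soft label can be replaced by a random label with the same mean. Generative models fitted to unlabeled data cost nothing. A search over $2^B$ policies costs $B$ bits. With $N$ candidate sets $S$, the targeted augmentation has $k=1$ and $B=\log_2N$, and its excess risk does not depend on the number of spurious features.

**Training.** We minimize squared loss over all functions on the distribution of accepted outputs. The trained model $\hat y(x)$ is therefore the mean augmented label at $x$. Cross-entropy gives the same model. Where the augmented distribution has zero density with respect to the test inputs, we set $\hat y(x)=0$.

This isolates what the augmentation teaches from what an architecture supplies. A small correlation means that, on the test inputs the augmented data reaches, its labels are on average no better than chance.

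## 4 Analysis

**Overview.** We first bound the correlation of every augmentation, then construct augmentations that match the bound. Proofs are in Appendix A. Logarithms without a subscript are natural, and $H$ is the binary entropy in bits. Define

$$R(n,k)=\begin{cases}n\big(1-H(k/n)\big),&n\ge2k,\\0,&n<2k,\end{cases}\qquad V(n,k)=2^{-n}\sum_{i\le k}\binom ni .$$

**Lower bound for all augmentations.** The first result holds for any law of $x$ given $\mu$, so the features may be mixed nonlinearly. It covers one unknown coordinate, with $N=p$.

**Theorem 1 (OOD correlation of any augmentation).** *Suppose that $y=h_j(\mu)$ for one of $N$ candidates, where $h_1(\mu),\dots,h_N(\mu)$ are independent fair signs. Let $n=\log_2\frac{N}{k\log(7D)}$. Every $(k,B)$-augmentation satisfies*

$$\mathbb E[y\,\hat y(x)]\le7\cdot2^{(B-R(n,k))/2}.$$

*Proof sketch.* At a fixed test input, the trained model is an average of decision lists of width $k$ in the training labels. These lists can have about $D^k$ rules, so counting them is not enough. We prove a sharp inequality for the probabilities with which the rules fire. It lets us replace each list by a short one, outside a small exceptional set that depends only on the short list. There are too few short lists to fit the test labels of all $N$ candidates. ∎

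For comparison, $\log_2(N/\epsilon)$ domains identify the true candidate with probability $1-\epsilon$. Yet for fixed $k$ and $B=0$, constant correlation requires $D=e^{\Omega(N)}$. The training data contains the answer, but no such augmentation can pass it on.

**Few inputs force targeting.** With several robust features, nearly their whole description must be built into the augmentation.

**Theorem 2 (Several robust features).** *Consider $s$ unknown coordinates. Fix $k$ and $\epsilon>0$, and let $p\to\infty$ with $s\log D=p^{o(1)}$. If $B\le(1-\epsilon)\log_2\binom ps$, then every $(k,B)$-augmentation has $\mathbb E[y\,\hat y(x)]\le o(1)$, uniformly in $\sigma$.*

*Proof sketch.* The candidates that select the same menu item can be almost entirely partitioned into sunflowers. The members of a sunflower give independent labels, so the previous argument applies to each one. ∎

**Upper bound for every family of candidates.** The same curve is achievable for arbitrary deterministic candidates. Let $Z\subseteq\{\pm1\}^D$ be the set of label vectors that the candidates induce on the training domains. A learning algorithm assigns a model $f_z$ with values in $[-1,1]$ to each $z\in Z$.

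**Theorem 3 (Augmentations can emulate any learner).** *Fix any learning algorithm and any $\epsilon>0$. Under either condition below, some $(k,B)$-augmentation satisfies $|\hat y-f_z|\le\epsilon$ almost everywhere, whichever $z\in Z$ is the true label vector.*

1. *$|Z|\le2^n$ for an integer $n\ge1$, and $2^B\ge3n/V(n,k)$.*
2. *The candidates have VC dimension at most $v$, $k\ge40v^2$, and $B=0$.*

*Proof sketch.* The augmentation guesses the whole label vector, checks $k$ entries, and labels its output using the guessed model. Suitable acceptance probabilities make the true vector outweigh every other guess that passes its check. Condition 1 comes from a covering argument. Condition 2 comes from the bound on recursive teaching dimension of Hu et al. (2017). ∎

The number of inputs in condition 2 depends on neither $D$ nor $\epsilon$. Whatever OOD risk an algorithm achieves on a VC class, an untuned augmentation with boundedly many inputs comes arbitrarily close to it.

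**A sharp threshold.** One further input recovers the dependence on $D$ in Theorem 1.

**Theorem 4 (Matching upper bound).** *Consider one unknown coordinate. Let $n=\lceil\log_2(2p/\log D)\rceil$, and assume $1\le n\le D/2$.*

1. *If $2^B\ge3n/V(n,k-1)$, some $(k,B)$-augmentation has $\mathcal E\le17/\sqrt D$.*
2. *Some $(k,0)$-augmentation has $\mathcal E\le17/\sqrt D+4\big(1-V(n,k-1)\big)$.*

*Proof sketch.* Use $k-1$ inputs to recover the labels of $n$ domains. About $p2^{-n}$ coordinates remain plausible. The last input comes from a domain that matches the output on those coordinates. ∎

**Corollary 1 (Trade-off among knowledge, inputs and domains).** *Consider one unknown coordinate, with $p\to\infty$ and $2\log_2p+4\le D\le e^p$. Let $n=\log_2(p/\log D)$. There is an absolute constant $C$ such that:*

- *if $B\le R(n,k)-C\log\log p$, every $(k,B)$-augmentation has $\mathcal E\ge\mathcal E_0-o(1)$;*
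- *if $B\ge R(n,k)+C\log\log p$, some $(k,B)$-augmentation has $\mathcal E=o(1)$.*

The table compares the targeted augmentation with the best untuned ones, for fixed $0<\epsilon<1/2$. The last three rows follow from Theorem 1 and part 2 of Theorem 4.

| Inputs $k$ | Bits $B$ | Domains needed for small excess risk |
|---|---|---|
| $1$ | $\log_2p$ | independent of $p$ |
| $O(1)$ | $0$ | $\exp(\Omega(p))$ |
| $(\frac12-\epsilon)\log_2p$ | $0$ | $\exp(p^{2\epsilon\pm o(1)})$ |
| $(\frac12+\epsilon)\log_2p$ | $0$ | $O(\log p)$ |

**An unknown robust direction.** In the linear setting, evidence accumulates to a limited extent. The threshold is near $\sqrt p$ inputs, although $\beta$ has $p$ coordinates.

**Theorem 5 (Threshold in the linear setting).** *For an unknown direction, every $(k,0)$-augmentation satisfies*

$$\mathbb E[y\,\hat y(x)]\le r\tau k\sqrt{2\log(2D)/p}.$$

*Conversely, fix $r,\tau,\sigma>0$ and let $p\to\infty$. If $D\ge p^2$, $k\to\infty$ and $k^2\log D/p\to\infty$, some $(k,0)$-augmentation has $\mathcal E\to0$.*

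*Proof sketch.* Reflecting $\beta$ along the test input reverses the correct prediction. It changes each training log-likelihood by only $O(\sqrt{\log D/p})$, and $k$ inputs amplify this at most $k$-fold. Combining groups of inputs that share a label attains this amplification. ∎

**Classification error.** The loss matters. The sign of $\hat y$ can be informative even when $\hat y$ is nearly zero, so our exponential bounds do not extend to the 0–1 error of an exact minimizer. A polynomial bound does.

**Proposition 1.** *In the setting of Theorem 1, let $K=\sum_{i\le k}\binom Di$ and $\operatorname{sgn}0=1$. Then*

$$\mathbb E[y\operatorname{sgn}\hat y(x)]\le\sqrt{2^{B+1}K\log(N+1)/N}.$$

## 5 Related work

**Analysis of data augmentation.** Existing analyses mostly start from a given augmentation or transformation group (Dao et al., 2019; Chen et al., 2020; Shao et al., 2022; Tahmasebi et al., 2026). Chidambaram et al. (2022) study the unrestricted minimizer of the Mixup loss and exhibit failures. We adopt the same view of training, but quantify over all augmentations. The policy searches of Cubuk et al. (2019) and Ilse et al. (2021) motivate the parameter $B$. The same-label groups in Theorem 5 resemble LISA (Yao et al., 2022).

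**The number of domains.** Gao et al. (2023) compare three augmentations for linear regression. Dwork et al. (2025) characterize how many domains a learner with a given hypothesis class needs. Our lower bounds concern tasks on which such a learner needs very few.

**Decision lists and teaching.** The closest technical work is by Lovett, Wu and Zhang (2020), following Gopalan, Meka and Reingold (2013). They use mild random restrictions and hypercontractivity to approximate width-$k$ decision lists by $2^{O(k)}$ rules at constant error. Lemma 1 also uses random restrictions. It gives the exact exponent that our threshold requires, namely $4^{k+O(\sqrt k)}$ rules at constant error. Lemma 2 adds the uniform control needed for data-dependent lists.

The exponential race in Proposition 3 is classical (Yellott, 1977). Decodable families are those of bounded recursive teaching dimension (Zilles et al., 2011). The binary-digit inequality in Lemma 3 is a form of a lemma of Graham (1970).

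## 6 Conclusion

An augmentation that reads few labels can teach a model which features are robust only if it has essentially been told. We found the exchange rate among that knowledge, the number of inputs and the number of domains. Learning a few-input augmentation is therefore possible only if the learning stage itself finds nearly all of this information.

Our lower bounds do not limit what a restricted model class can infer beyond the augmented data. Our constructions may reject almost all draws, so they establish what is possible without giving efficient methods. Efficient constructions, and the full trade-off for an unknown direction with $B>0$, remain open.

## References

- Chen, Dobriban, Lee. A group-theoretic framework for data augmentation. *JMLR*, 2020.
- Chidambaram, Wang, Hu, Wu, Ge. Towards understanding the data dependency of Mixup-style training. *ICLR*, 2022.
- Cubuk, Zoph, Mané, Vasudevan, Le. AutoAugment: Learning augmentation strategies from data. *CVPR*, 2019.
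- Dao, Gu, Ratner, Smith, De Sa, Ré. A kernel theory of modern data augmentation. *ICML*, 2019.
- Dwork, Hu, Shao. How many domains suffice for domain generalization? arXiv:2506.16704, 2025.
- Erdős, Rado. Intersection theorems for systems of sets. *J. London Math. Soc.*, 1960.
- Gao, Sagawa, Koh, Hashimoto, Liang. Out-of-domain robustness via targeted augmentations. *ICML*, 2023.
- Gopalan, Meka, Reingold. DNF sparsification and a faster deterministic counting algorithm. *Computational Complexity*, 2013.
- Graham. On primitive graphs and optimal vertex assignments. *Ann. New York Acad. Sci.*, 1970.
- Hu, Wu, Li, Wang. Quadratic upper bound for recursive teaching dimension of finite VC classes. *COLT*, 2017.
- Ilse, Tomczak, Forré. Selecting data augmentation for simulating interventions. *ICML*, 2021.
- Lovett, Wu, Zhang. Decision list compression by mild random restrictions. *STOC*, 2020.
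- Shao, Montasser, Blum. A theory of PAC learnability under transformation invariances. *NeurIPS*, 2022.
- Tahmasebi, Weber, Jegelka. Data augmentation: A Fourier analysis perspective. arXiv:2606.24418, 2026.
- Yao, Wang, Li, Zhang, Liang, Zou, Finn. Improving out-of-distribution robustness via selective augmentation. *ICML*, 2022.
- Yellott. The relationship between Luce's choice axiom, Thurstone's theory of comparative judgment, and the double exponential distribution. *J. Math. Psychology*, 1977.
- Zilles, Lange, Holte, Zinkevich. Models of cooperative teaching and learning. *JMLR*, 2011.

## A Proofs

We condition on any random seed used to design the menu or to select from it. We use Massart's bound: for a finite $G\subseteq\{\pm1\}^m$ and uniform signs $\xi$,

$$\mathbb E\max_{g\in G}\langle\xi,g\rangle\le\sqrt{2m\log|G|}.$$

### A.1 Models

**Proposition 2 (The trained model).** *Fix the training attributes. The models produced by $k$-input augmentations are exactly those of the form*

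$$\hat y(x)=\frac{L^+(x)-L^-(x)}{L^+(x)+L^-(x)},\qquad 0/0=0,$$

*where $L^\pm(x)$ are polynomials of degree at most $k$ in the $2D$ numbers $P(\pm1\mid\mu^{(d)})$. Their coefficients are nonnegative functions of $x$ that do not depend on the labeling rule.*

*Proof.* The inputs have domains $d_1,\dots,d_k$ and labels $y_1,\dots,y_k$ with probability $D^{-k}\prod_iP(y_i\mid\mu^{(d_i)})$. Given these, the law of the output does not depend on the labeling rule. Take the density of its absolutely continuous part with respect to the test inputs, and sum over the finitely many cases. This gives $L^\pm$, and the stated ratio is the mean label.

Conversely, dividing all coefficients by one plus their sum leaves the ratio unchanged, so assume they are at most one. Pick a monomial uniformly, and pad its list of domains to length $k$. Reject unless the inputs come from those domains and have the labels that the monomial specifies. Draw $x'$ from the law of the test inputs and $y'$ uniformly. Accept with probability equal to the monomial's coefficient in $L^{y'}(x')$. ∎

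A *term* is a subcube of $\{\pm1\}^D$ that fixes at most $k$ coordinates. A *decision list* is a sequence of terms, each with an output in $\{\pm1\}$, ending with the whole cube. On input $z$, it returns the output of the first term containing $z$.

**Proposition 3 (Models are averages of decision lists).** *Suppose labels are deterministic. For a fixed augmentation and a fixed $x$, the map from the training label vector $z$ to $\hat y(x)$ is a convex combination of decision lists.*

*Proof.* By Proposition 2, $L^\pm=\sum_Cw_C^\pm\,1[z\in C]$, summed over terms, with $w_C^\pm\ge0$. Give each pair $(C,\pm)$ of positive weight an independent exponential clock with rate $w_C^\pm$. List the pairs in the order their clocks ring, and append the whole cube with a random output. The first term containing $z$ has output $\pm1$ with probability $L^\pm/(L^++L^-)$. If $L^++L^-=0$, the expected output is zero. ∎

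### A.2 Proof for Theorem 1

The bound is trivial unless $n\ge2k$ and $2^B\delta\le1$, where $\delta=2^{-R(n,k)}$. Assume both.

Let $z_j\in\{\pm1\}^D$ be the training labels under candidate $j$, and let $\xi_j$ be its test label. All of these are independent and uniform. Let $J_a$ be the set of candidates under which menu item $a$ is selected. These sets depend on the training attributes but not on the test domain. By Proposition 3,

$$\mathbb E[y\hat y]\le\frac1N\sum_a\mathbb E\max_f\sum_{j\in J_a}\xi_jf(z_j),\tag{2}$$

where $f$ ranges over all decision lists.

Lemma 2 below gives a fixed family $\mathcal F$ of pairs $(g,E)$ such that every list agrees with some $g$ outside the corresponding $E$. Each $E$ has measure at most $\delta$, and

$$\log|\mathcal F|\le\ell:=k\,2^n\delta\log(7D)=N\delta.$$

Hence, for every set $J$ of candidates,

$$\max_f\sum_{j\in J}\xi_jf(z_j)\le\max_{(g,E)}\sum_{j\in J}\xi_jg(z_j)+2\max_{(g,E)}\big|\{j\in J:z_j\in E\}\big|.\tag{3}$$

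Given the training attributes, the first term for $J=J_a$ has mean at most $\sqrt{2|J_a|\ell}$. By Cauchy–Schwarz, these means sum to at most $\sqrt{2^{B+1}N\ell}$.

For the second term, let $X_E=|\{j\le N:z_j\in E\}|$. This is binomial, so $\mathbb Ee^{X_E}\le e^{(e-1)N\delta}$. Therefore

$$\mathbb E\max_{(g,E)}X_E\le\log\sum_{(g,E)}\mathbb Ee^{X_E}\le\ell+(e-1)N\delta=eN\delta.$$

Substituting into (2) gives

$$\mathbb E[y\hat y]\le\sqrt{2\cdot2^B\delta}+2e\,2^B\delta\le7\sqrt{2^B\delta}.\qquad∎$$

**Lemma 1.** *Let $C_1,C_2,\dots$ be terms, and let $q_i$ be the uniform measure of the cell $E_i=C_i\setminus\bigcup_{j<i}C_j$. For $0<\theta\le1$,*

$$\sum_iq_i^\theta\le(2^\theta-1)^{-k}.$$

*Proof.* Let $\alpha=1-2^{-\theta}\le\frac12$. Draw a partial assignment whose coordinates are independently $+1$, $-1$ or blank, with probabilities $\alpha$, $\alpha$ and $1-2\alpha$. For a subset $E$ of a cube, let $\Phi(E)$ be the probability that the assignment can be completed to a point of $E$.

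We claim that $\Phi(E)\ge\Pr(E)^\theta$, where $\Pr$ is the uniform measure. This is clear in dimension zero. In general, let the two sections $E_+,E_-$ along one coordinate have measures $u\ge v$, in some order. By induction,

$$\begin{aligned}\Phi(E)&=\alpha\Phi(E_+)+\alpha\Phi(E_-)+(1-2\alpha)\Phi(E_+\cup E_-)\\&\ge(1-\alpha)u^\theta+\alpha v^\theta=2^{-\theta}\big(u^\theta+(2^\theta-1)v^\theta\big).\end{aligned}$$

Concavity gives $(u+v)^\theta-u^\theta\le(2v)^\theta-v^\theta$. The last expression is therefore at least $((u+v)/2)^\theta$, which proves the claim.

Let $G_i$ be the event that the assignment leaves no coordinate fixed by $C_i$ blank and can be completed to a point of $E_i$. On $G_i$, every completion lies in $C_i$, so none lies in a later cell. The events $G_i$ are thus disjoint.

If $C_i$ fixes $w\le k$ coordinates, applying the claim to the other coordinates gives

$$\mathbb P(G_i)\ge\alpha^w(2^wq_i)^\theta=(2^\theta-1)^wq_i^\theta\ge(2^\theta-1)^kq_i^\theta.$$

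Summing over $i$ finishes the proof. ∎

**Lemma 2.** *Let $n\ge2k$ be real, $\delta=2^{-R(n,k)}$ and $M=2^n\delta$. There is a family of at most $(7D)^{kM}$ pairs $(g,E)$, with $g:\{\pm1\}^D\to\{\pm1\}$ and $\Pr(E)\le\delta$, such that every decision list agrees with some $g$ outside the corresponding $E$.*

*Proof.* Choose $\theta\in(0,1]$ with $2^\theta=n/(n-k)$. Then

$$2^{n\theta}(2^\theta-1)^{-k}=\frac{n^n}{k^k(n-k)^{n-k}}=2^{nH(k/n)}=M.\tag{4}$$

Scan a list $f$ in order. Keep a term if the part of it not covered by previously kept terms has measure at least $2^{-n}$. Call the kept terms $C_1,\dots,C_m$. By Lemma 1 and (4), $m\le M$. Let $g$ be the list of kept terms with their outputs, followed by the default output $+1$.

For $0\le t\le m$, let $U_t$ be the complement of $C_1\cup\dots\cup C_t$. Let $\mathcal C_t$ consist of *all* terms $C$, whether or not they occur in $f$, with $\Pr(C\cap U_t)<2^{-n}$. Set

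$$E=\bigcup_{t=0}^m\ \bigcup_{C\in\mathcal C_t}(C\cap U_t).$$

If the first term of $f$ containing $z$ was kept, then $g(z)=f(z)$. Otherwise it was discarded after some number $t$ of terms had been kept. It then belongs to $\mathcal C_t$, and $z\in U_t$, so $z\in E$.

To bound $\Pr(E)$, list terms in the order $\mathcal C_0,C_1,\mathcal C_1,\dots,C_m,\mathcal C_m$. For $z\in E$, the first term containing $z$ belongs to one of the blocks $\mathcal C_t$. Its cell lies in $U_t$, so it has measure less than $2^{-n}$. By Lemma 1 and (4),

$$\Pr(E)\le\sum_{i:\,q_i<2^{-n}}q_i\le2^{-n(1-\theta)}\sum_iq_i^\theta\le2^{-n}M=\delta.$$

Finally, $(g,E)$ is determined by the kept terms and their outputs. There are at most $(2D+1)^k$ terms, so there are at most $\big(2(2D+1)^k+1\big)^M\le(7D)^{kM}$ pairs. ∎

### A.3 Proof for Theorem 2

Let $N=\binom ps$, so that $\log N=(1-o(1))s\log p$. Apply Lemma 2 with $n=s\log^2p$. Since $k$ is fixed, $M\le(en/k)^k=p^{o(1)}$. Hence $\ell:=kM\log(7D)=p^{o(1)}$ and $\log(1/\delta)=\Omega(s\log^2p)$. Put $t=\lceil\ell\log p\rceil=p^{o(1)}$.

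A *sunflower* is a family of sets whose pairwise intersections are all equal. Every family of more than $s!(t-1)^s$ sets of size $s$ contains a sunflower with $t$ members (Erdős and Rado, 1960). Partition each $J_a$ greedily into such sunflowers and at most $(st)^s$ leftover candidates. This partition does not depend on the test domain.

Each member of a sunflower contains a coordinate that lies in no other member. Within a fixed sunflower, the vectors $z_j$ and the signs $\xi_j$ are therefore independent and uniform.

Let $W$ be the maximum of $X_{J,E}=|\{j\in J:z_j\in E\}|$ over all sunflowers $J$ of size $t$ and all pairs $(g,E)$. There are at most $N^te^\ell$ choices, and each satisfies $\mathbb E\,\delta^{-X_{J,E}}\le2^t$. Thus

$$\mathbb EW\le\frac{\ell+t\log(2N)}{\log(1/\delta)}.$$

Inequalities (2) and (3) did not use independence among the candidates. Apply (3) and Massart's bound to each of the at most $N/t$ sunflowers, and bound each leftover candidate's contribution by one:

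$$\mathbb E[y\hat y]\le\frac{2^B(st)^s}{N}+\sqrt{\frac{2\ell}{t}}+\frac{2\big(\ell/t+\log(2N)\big)}{\log(1/\delta)}.$$

The first term is at most $N^{-\epsilon+o(1)}$. The other two are $O(1/\sqrt{\log p})$. ∎

### A.4 Proof for Theorem 3

Call a set $Y$ of label vectors *$k$-decodable* if it has an ordering $z^1,z^2,\dots$ and coordinate sets $T_i$ of size at most $k$, such that no later vector agrees with $z^i$ on $T_i$. For such a set and $0<\lambda<1$, define

$$L^\pm(x)=\sum_i\lambda^i\,1\big[z|_{T_i}=z^i|_{T_i}\big]\,\frac{1\pm f_{z^i}(x)}2.\tag{5}$$

By Proposition 2, this is realized by a $k$-input augmentation. If $z=z^i$, then the $i$th indicator is one and all earlier indicators are zero. The later terms carry at most a fraction $\lambda$ of the total weight, so $|\hat y-f_z|\le2\lambda$.

It remains to partition $Z$ into at most $2^B$ sets that are $k$-decodable. The selection rule then picks the set containing $z$.

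*Condition 1.* Repeatedly remove the subset given by Lemma 3. While the remaining size lies in $(2^{j-1},2^j]$, each step removes at least $2^{j-1}V(j-1,k)\ge2^{j-1}V(n,k)$ vectors. This phase takes at most $\lceil1/V(n,k)\rceil$ steps. There are $n$ phases and at most one final vector, so $3n/V(n,k)$ sets suffice.

*Condition 2.* Hu et al. (2017) prove that every finite class of VC dimension at most $v$ has a member that is distinguished from all the others by at most $40v^2$ coordinates. Removing such members one at a time shows that $Z$ itself is $40v^2$-decodable. ∎

**Lemma 3.** *Let $w(i)$ count the ones in the binary expansion of $i$, and let $F(m,k)=|\{0\le i<m:w(i)\le k\}|$. Every set $Z$ of label vectors has a $k$-decodable subset of size at least $F(|Z|,k)$. In particular, the size is at least $2^jV(j,k)$ if $|Z|\ge2^j$.*

*Proof.* Separating even and odd integers gives

$$F(m,k)=F(\lceil m/2\rceil,k)+F(\lfloor m/2\rfloor,k-1).$$

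We first show that, for $a\ge b\ge0$ and every integer $k$,

$$F(a,k)+F(b,k-1)\ge F(a+b,k).\tag{6}$$

This is an equality if $b=0$ or $a=b=1$. Otherwise, expand both terms on the left by the recurrence. By induction on $a+b$, their sum is at least

$$F\big(\lceil a/2\rceil+\lceil b/2\rceil,k\big)+F\big(\lfloor a/2\rfloor+\lfloor b/2\rfloor,k-1\big).$$

This equals $F(a+b,k)$ unless $a$ and $b$ are both odd. In that case, with $c=(a+b)/2$, it exceeds $F(a+b,k)$ by $1[w(c)\le k]-1[w(c-1)\le k-1]$. This is nonnegative because $w(c)\le w(c-1)+1$, which proves (6).

Now induct on $|Z|$. The cases $|Z|\le1$ and $k<0$ are trivial. Split $Z$ on a nonconstant coordinate $d$ into $Z_0$ and $Z_1$, with $|Z_0|\ge|Z_1|$. List a $(k-1)$-decodable subset of $Z_1$ first, adding $d$ to each coordinate set. Follow it by a $k$-decodable subset of $Z_0$. The result is $k$-decodable, and (6) bounds its size. ∎

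### A.5 Proofs for Theorem 4 and Corollary 1

*Proof of Theorem 4.* Let $b$ be the robust coordinate. For $u\in\{\pm1\}^n$, let $J(u)$ be the set of coordinates whose signs on the first $n$ domains equal $u$.

For a sign pattern $v$ on $J(u)$, let $\pi_x(v)$ be the population probability, given $x$, that $\mu$ has this pattern. Let $d(v)$ be a training domain with this pattern, or domain 1 if there is none. Define

$$f_u(x)=\sum_v\pi_x(v)\,z_{d(v)}.$$

Then $(1\pm f_u)/2=\sum_v\pi_x(v)1[z_{d(v)}=\pm1]$ is a nonnegative combination of single label indicators. Using $f_u$ in (5), with a $(k-1)$-decodable subset of $\{\pm1\}^n$, therefore gives a $k$-input augmentation.

Now let $u$ be the true label vector of the first $n$ domains, and put $J=J(u)$. Then $b\in J$, and $|J|-1$ is binomial with parameters $p-1$ and $2^{-n}$. We have $\eta(x)=\sum_v\pi_x(v)v_b$, and $z_{d(v)}=v_b$ whenever the pattern $v$ occurs in training. Hence $(f_u-\eta)^2$ is at most four times the $\pi_x$-mass of the missing patterns.

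The other $D-n\ge D/2$ domains have independent uniform patterns on $J$, so

$$\mathbb E(f_u-\eta)^2\le4\,\mathbb E\big(1-2^{-|J|}\big)^{D/2}\le\frac8D\,\mathbb E\,2^{|J|}\le\frac{16}De^{p2^{-n}}\le\frac{16}{\sqrt D}.$$

For part 1, partition $\{\pm1\}^n$ as in Appendix A.4 and take $\lambda$ small.

For part 2, use the single set of vectors with at most $k-1$ positive entries. Order it by decreasing number of positive entries, and let $T_i$ be the positions of those entries. This shows that it is $(k-1)$-decodable. The true vector is uniform, so it falls outside the set with probability $1-V(n,k-1)$. In that case the squared error is at most 4. ∎

*Proof of Corollary 1.* The function $R$ is nondecreasing and 1-Lipschitz in $n$, since its derivative for $n>2k$ is $1+\log_2(1-k/n)$.

For the first claim we may assume $k\le n/2$. The parameter in Theorem 1 is then at least $n-\log_2k-2=n-O(\log\log p)$. Apply that theorem and (1).

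For the second claim, the parameter $n'$ in Theorem 4 satisfies $1\le n'\le\min(n+2,D/2)$. The standard estimate for binomial coefficients gives

$$V(n',k-1)\ge\frac{2^{-R(n',k-1)}}{n'+1}.$$

Concavity of $H$ gives $R(n',k-1)\le R(n',k)+\log_2(en')$. So part 1 of Theorem 4 applies when $C$ is large enough. ∎

### A.6 Proof for Theorem 5

*Lower bound.* Fix the training attributes and $x$. Put $v=x/\|x\|$ and $A=\max_d|v^\top\mu^{(d)}|$.

The derivative of $\log\operatorname{sig}(\pm\beta^\top\mu^{(d)})$ with respect to $\beta$ in direction $v$ is at most $A$ in absolute value. By Proposition 2, each of $L^\pm$ is either identically zero in $\beta$, or positive with $|\partial_v\log L^\pm|\le kA$. If either is zero, $\hat y$ does not depend on $\beta$. Otherwise $\hat y=\tanh\big(\frac12\log(L^+/L^-)\big)$. In both cases $|\partial_v\hat y|\le kA$.

The reflection $\beta'=\beta-2(v^\top\beta)v$ preserves the uniform law on the sphere. Also $\eta_\beta(x)=\psi(\beta^\top x)$ for an odd continuous function $\psi$ with limits $\pm1$, which depends only on $r,\tau,\sigma$. So $\eta_{\beta'}(x)=-\eta_\beta(x)$, and

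$$\mathbb E[y\hat y]=\tfrac12\,\mathbb E\big[\eta_\beta(x)\big(\hat y_\beta(x)-\hat y_{\beta'}(x)\big)\big]\le k\,\mathbb E\big[|v^\top\beta|\,A\big]\le k\cdot\frac r{\sqrt p}\cdot\tau\sqrt{2\log(2D)}.$$

The last step uses the independence of $\beta$, $x$ and the training attributes.

*Upper bound.* Let $m_0=\max(1,\sqrt{p/\log D})$ and $k_0=\min(k,\sqrt p)$. The assumptions give $k_0/m_0\to\infty$. Set $m=\lfloor\sqrt{k_0m_0}\rfloor$ and $q=\lfloor k/m\rfloor$. Then $m,q\to\infty$ and $p/m^2=o(\log D)$, and eventually $m^2\le p\le\sqrt D$. Define

$$S^\pm(x)=\frac1D\sum_d\exp\Big(\frac{x^\top\mu^{(d)}}m-\frac{\tau^2\|x\|^2}{2m^2}\Big)P(\pm1\mid\mu^{(d)}).$$

The exponential weight shifts the mean of $\mu$ to $\tau^2x/m$. Given $x$, the mean of $S^\pm$ is therefore $\Gamma(\pm\tau^2\beta^\top x/m)$, where $\Gamma(t)=\mathbb E\operatorname{sig}(t+r\tau G)$ and $G$ is standard normal. The variance is at most $e^{\tau^2\|x\|^2/m^2}/D$.

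Since $\|x\|^2=O_P(p)$, each $S^\pm$ is within $o_P(1/m)$ of its mean. Also $\Gamma$ is smooth, $\Gamma(0)=\frac12$, and $\beta^\top x=O_P(1)$. With $c=4\tau^2\Gamma'(0)>0$, it follows that

$$\omega:=\frac{(S^+)^m}{(S^+)^m+(S^-)^m}=\operatorname{sig}(c\,\beta^\top x)+o_P(1).$$

The function $g(u)=\psi(\operatorname{sig}^{-1}(u)/c)$ extends continuously to $[0,1]$. Set

$$L^\pm=\sum_{j=0}^q\binom qj\frac{1\pm g(j/q)}2\,(S^+)^{mj}(S^-)^{m(q-j)}.$$

These polynomials have degree $mq\le k$ and nonnegative coefficients, so Proposition 2 applies. The resulting $\hat y$ is the $q$th Bernstein polynomial of $g$, evaluated at $\omega$. Bernstein polynomials converge uniformly, so $\hat y-\psi(\beta^\top x)\to0$ in probability. Both functions are bounded, hence $\mathcal E\to0$. ∎

### A.7 Proof for Proposition 1

By Proposition 2, $\operatorname{sgn}\hat y(x)$ is the sign of a polynomial of degree at most $k$ in $z\in\{\pm1\}^D$. These polynomials form a space of dimension $K$, so their signs form a class of VC dimension at most $K$. By Sauer's lemma, they induce at most $(N+1)^K$ patterns on $z_1,\dots,z_N$. Apply Massart's bound to each $J_a$ and sum using Cauchy–Schwarz, as in Appendix A.2. ∎
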